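# Lower bounds for approximating node-weighted Steiner trees with local terminals on unit disk graphs and unit ball graphs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Node-weighted Steiner tree; Local terminal set; Unit ball graph; Approximation scheme; Dynamic programming; Lower bound

## Abstract

The *node-weighted Steiner tree* (**NWST**) problem asks for a lightest connected vertex set containing given terminals. Zou et al. used partition and shifting to approximate it within $1+\varepsilon$ on unit disk graphs when the terminal set is $c$-local. We study how fast such a scheme can be for fixed $c$. On unit ball graphs of fixed dimension $d\ge3$, partition and shifting takes time $2^{O(1/\varepsilon^d)}n^{O(1)}$, and we give two lower bounds with the same exponent $d$. Unconditionally, $(\min,+)$ circuits need $2^{\Omega(1/\varepsilon^d)}$ gates on explicit 4-local instances with $2^{O(1/\varepsilon)}$ vertices. For general algorithms on 2-local instances, any exponent below $d$ would solve 3SAT with $m$ clauses in time $2^{O(m^{1-\delta})}$ for some $\delta>0$. In the plane, by contrast, time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}n^{O(1)}$ suffices, while time $2^{o(1/\varepsilon)}n^{O(1)}$ is impossible on 5-local instances unless FPT = W[1].

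## 1. Introduction

A backbone for a wireless network is often built in two phases. One first selects a dominating set and then buys further nodes to connect it. The network is modelled by a *unit ball graph*, whose vertices are points of $\mathbb R^d$, adjacent when their distance is at most 1. For $d=2$ this is a *unit disk graph*.

The second phase is an instance of the *Node-Weighted Steiner Tree* (**NWST**) problem. We are given a graph $G=(V,E)$ with $n$ vertices, weights $C(v)\ge1$ and a terminal set $X$. A *solution* is a set $S\supseteq X$ with $G[S]$ connected, and we minimize $C(S)$, terminals included. The set $X$ is *$c$-local* if any two terminals are linked by a chain of terminal-to-terminal paths, each of interior weight at most $c$.

Zou et al. [20] gave a $(4+\varepsilon)$-approximation for weighted domination on unit disk graphs. For the connecting phase they adapted the locality condition of Wang and Jiang [19] and gave a polynomial-time approximation scheme (**PTAS**) for the $c$-local **NWST**. It solves cells of side $k$ exactly in time $2^{O(k^2)}n^{O(1)}$, and their analysis allows $k=O(\varepsilon^{-1}\log(1/\varepsilon))$ for fixed $c$. Weighted domination and weighted connected domination have since received a **PTAS** [14,21]. What remains to be determined is the running time of the scheme for the **NWST**.

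For unit weights and arbitrary terminals, Kisfaludi-Bak and Marx [12] obtained time $2^{O(1/\varepsilon^{33})}n^{O(1)}$ in the plane and proved APX-hardness in $\mathbb R^3$. For local terminals, related problems suggest the exponent $d-1$. Euclidean Steiner trees can be approximated in time $2^{O(1/\varepsilon^{d-1})}n^{O(1)}$ [13]. Unweighted Steiner trees in unit ball graphs can be found exactly in time $2^{O(n^{1-1/d})}$ [3]. The lower bounds for shifting by Cáceres et al. [5] also have the exponent $d-1$.

In this paper, we first show that for $d\ge3$ the exponent is $d$, in two senses. For pure dynamic programming, modelled by $(\min,+)$ circuits, we prove a tight bound of $2^{\Omega(1/\varepsilon^d)}$ on 4-local instances, with no complexity assumption. For general algorithms, we show that time $2^{O(1/\varepsilon^\alpha)}n^{O(1)}$ with $\alpha\ge1$ would solve 3SAT with $m$ clauses in time $2^{m^{\alpha/d}\operatorname{polylog}m}$. This holds even for unit weights and a 2-local terminal set that dominates the graph. Thus the exponent 2 in $\mathbb R^3$ would solve 3SAT in time about $2^{m^{2/3}}$. Refutations of the Exponential Time Hypothesis (**ETH**) have recently been claimed (see the discussion in [2]), and none of our theorems assumes it.

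We then show that the plane is exceptional, by giving a scheme with running time $2^{O(\varepsilon^{-1}\log^3(1/\varepsilon))}n^{O(1)}$ for fixed $c$. Unless FPT = W[1], this is optimal up to the logarithms for $c\ge5$, and the time $2^{O(k^2)}n^{O(1)}$ for solving a cell exactly is optimal too.

The closest earlier lower bounds concern exact algorithms under the **ETH**. Marx et al. [17] excluded time $2^{o(|X|)}n^{O(1)}$ on planar graphs, and Bhore et al. [4] excluded time subexponential in the solution size on unit disk graphs. The latter result already implies a $2^{\Omega(1/\varepsilon)}$ bound for arbitrary terminals under the **ETH**. Our planar bound uses a weaker assumption and also controls locality and area. The idea of passing one bit through each terminal comes from [17].

Section 2 collects the basic lemmas. Section 3 proves the lower bounds for $d\ge3$, and Section 4 treats the plane.

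## 2. Preliminaries and fundamental lemmas

Vertices are given as distinct points with rational coordinates. Hidden constants may depend on $d$. We assume $c\ge1$ and $0<\varepsilon\le1/2$, and write $OPT$ for the optimal weight.

### 2.1. Partition and shifting

Divide $\mathbb R^d$ into half-open cubes of side $1/d$, called *boxes*. The vertices in a box form a clique. Let $R$ contain one terminal, the *representative*, from each box that has terminals, and fix $r_0\in R$.

For $Y\subseteq R$, let $st(Y)$ be the least weight of a set $Z\subseteq V\setminus X$ such that $Y$ lies in one component of $G[X\cup Z]$. The *cost* of $Y$ is $st(Y)$ if $r_0\in Y$, and $st(Y)+c$ otherwise. The cost of a partition is the sum of the costs of its parts.

**Lemma 2.1.** *If $X$ is $c$-local, a partition of $R$ of cost $z$ yields a solution of weight at most $C(X)+z$.*

**Proof.** Suppose that there are $q$ parts. Take $X$ together with the sets $Z$ of all parts. The terminals now lie in at most $q$ components. While there are two such components, locality gives a path of interior weight at most $c$ joining two of them. At most $q-1$ paths are added. Finally, discard the components without terminals. ■

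**Lemma 2.2.** *There is a tree $T$ in $G$ that contains $R$, has at most $OPT$ vertices, and has $O(1)$ vertices in each box, such that deleting any $q$ edges of $T$ induces a partition of $R$ of cost at most $OPT-C(X)+cq$. For $d=2$, its straight-line drawing has no crossings and its degrees are at most 6.*

**Proof.** Take an optimal solution. For each pair of boxes joined by one of its edges, keep the ends of one such edge. Also keep $R$. Since boxes are cliques, the kept vertices induce a connected graph. Hence their Euclidean minimum spanning tree $T$ is a subgraph of $G$. The claims for $d=2$ are standard properties of such trees. After the deletion there are at most $q+1$ parts, and their values $st$ sum to at most $C(V(T)\setminus X)$. ■

Let $g(Y)$ be the least cost of a partition of $Y\subseteq R$. The Dreyfus–Wagner recursion [8], followed by a recursion over subsets, computes $g(Y)$ in $2^{O(|Y|)}n^{O(1)}$ steps. Here we charge the weight of each non-terminal to the arcs entering it, so that only minima and sums are used.

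A *$(\min,+)$ circuit* has the weights $C(v)$ and nonnegative constants as inputs, and has binary gates $\min$ and $+$. This is the usual model of pure dynamic programming [11]. The circuit may depend arbitrarily on $G,X,c,\varepsilon$. It *approximates* the **NWST** on a class of weight functions if its output lies in $[OPT,(1+\varepsilon)OPT]$ for each of them.

The next theorem is a simplified form of the scheme in [20], which uses the shifting strategy of [9].

**Theorem 2.3.** *The $c$-local **NWST** on unit ball graphs in $\mathbb R^d$ has a $(1+\varepsilon)$-approximation with running time $2^{O((c/\varepsilon)^d)}n^{O(1)}$. A $(\min,+)$ circuit of this size approximates it on all weight functions $C\ge1$ that make $X$ $c$-local.*

**Proof.** Let $k=\lceil2dc/\varepsilon\rceil$. For $0\le j<k$, divide space into half-open *cells* of side $k$ with a corner at $(j,\dots,j)$. A cell $Q$ contains at most $(dk)^d$ representatives. Compute
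$$C(X)+\min_j\sum_Q g(R\cap Q).$$
By Lemma 2.1 we obtain a solution of at most this weight. An edge of $T$ joins different cells for at most $d$ values of $j$, so some shift cuts at most $d\cdot OPT/k$ edges. By Lemma 2.2, the value is at most $(1+\varepsilon/2)OPT$. ■

### 2.2. Rows of a grid

Let $[L]=\{1,\dots,L\}$. A *row of direction $i$* consists of $L$ points of $[L]^d$ that differ only in coordinate $i$. The first lemma is a known routing result [1].

**Lemma 2.4.** *Every permutation of $[L]^d$ can be performed in $2d-1$ steps, where step $j$ permutes each row of direction $\min(j,2d-j)$. The steps can be found in polynomial time.*

**Proof.** We use induction on $d$, the case $d=1$ being trivial. Form a bipartite multigraph with one edge for each point, joining its source row of direction 1 to its target row of direction 1. It is $L$-regular, so it has a proper edge coloring with colors in $[L]$. Move each point within its row so that its first coordinate equals its color. Points of the same color have distinct target rows, and by induction they can be routed to these rows inside their hyperplane. One more step in direction 1 finishes. ■

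**Lemma 2.5.** *Let $I$ contain between a quarter and a half of all rows. At least $L^d/(8(d+1))$ points lie both on a row in $I$ and on a row outside $I$.*

**Proof.** Call such points mixed. Choose points $p,q$ independently and uniformly. With probability at least $1/8$, $p$ lies on a row in $I$ and $q$ on a row outside $I$. Change $p$ into $q$ one coordinate at a time. Consecutive points share a row, so in that event one of the $d+1$ points visited is mixed. Each of these points is uniformly distributed, and the union bound gives the claim. ■

## 3. Lower bounds on unit ball graphs

Fix $d\ge3$. A hyperplane through a cell of side $L$ need only cut about $L^{d-1}$ edges of a solution. In our construction, however, a single edge carries about $L$ bits of information.

### 3.1. The construction

Let $e_1,\dots,e_d$ be the unit vectors, with indices taken modulo $d$. Put $\Lambda=100(d+1)$ and
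$$h(p,i)=\Lambda p+100i\,(1,\dots,1)\qquad(p\in[L]^d,\ i\in[d]).$$

*Spines.* For a row of direction $i$, the points $h(p,i)$ with $p$ in the row lie on a line. Its *spine* consists of the integer points of this line with $2\le x_i\le\Lambda(L+1)$. These points are *spine sites*, and the one with $x_i=2$ is the *first site*.

*Wires.* For $p\in[L]^d$, $1\le i<d$ and $t\in\{0,10\}$, the *wire* $(p,i,t)$ consists of $O(1)$ terminals, spaced at most 1 apart, on the segment from
$$h(p,i)+te_i+\tfrac32e_{i+1}\quad\text{to}\quad h(p,i+1)+te_{i+1}-\tfrac32e_{i+2},$$
including both ends. Replacing $\frac32$ by 1 in these expressions gives its two *tooth sites*. They are attached to the spines of the rows through $p$ of directions $i$ and $i+1$, respectively. We say that the wire *joins* these spines. Each spine has at most $4L$ wires.

*Options.* Each spine is given a nonempty list $O_1,\dots,O_r$ of subsets of its wires, called *options*. We require every wire to occur in some option. For a spine of direction $i$ and each $a\in[r]$, place a non-terminal at
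$$x+\frac{a}{10r}\,e_{i+2}$$
for every site $x$ of the spine, and for every attached tooth site $x$ whose wire is in $O_a$. These vertices *carry* the option $O_a$.

*Pendants.* At each site $x$ of such a spine, place a terminal at $x-\frac12e_{i+2}$ or $x-\frac34e_{i+2}$, alternately along the spine.

*Ground.* The *ground* is a connected set of terminals. It consists of the integer points of $[0,\Lambda(L+1)]^d$ that have a zero coordinate, together with the points $x_i=1/2$ and $x_i=11/10$ on the line of every spine of direction $i$.

Let $K$ be the total number of terminals, spine sites and wires. Then $K=\Theta(L^d)$.

**Lemma 3.1.** *Apart from edges inside the ground, inside a wire, or among the non-terminals of one site, the edges are exactly the following:*

1. *between vertices that carry the same option of one spine and whose sites are at distance 1;*
2. *between a pendant and the non-terminals of its site;*
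3. *edges from each wire to all vertices of its two tooth sites;*
4. *edges from the ground to all non-terminals of the first sites.*

*In particular, $X$ is a dominating set, and it is 2-local for unit weights.*

**Proof.** The sites of one spine and its attached tooth sites are integer points of a plane, and all displacements are orthogonal to that plane. So vertices of different such sites are adjacent exactly when the sites are at distance 1 and the displacements agree. This gives (1) and (2).

A wire ends at distance $1/2$ from each of its tooth sites, which gives (3). The ground terminal nearest to a first site is at distance $0.9$ from it. Since $0.9^2+0.1^2<1<0.9^2+0.5^2$, it is adjacent to the non-terminals there and not to the pendant. No other edges leave the ground.

Different spines are at distance at least 100. Now consider the wire $(p,i,t)$, with $h(p,i)$ as the origin. The wire and its tooth vertices lie in $[0,110]^d$. The only spines near this cube are the two that it joins, and the only wires near it have the form $(p,i',t')$ with $|i'-i|\le1$. These are separated from it as follows.

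- The wire has $x_{i+1}\ge1.5$ and $x_{i+2}\le98.5$. Its two spines, with their pendants, have $x_{i+1}=0$ and $x_{i+2}=100$, respectively.
- The wire and its tooth vertices have $x_{i+2}\le99$. Those of $(p,i+1,t')$ have $x_{i+2}\ge101$.
- On the wire and its tooth vertices, $x_i+x_{i+1}-2x_{i+2}$ lies in $[t,t+3]$. So the two values of $t$ give sets at distance at least $7/\sqrt6$.

Finally, every non-terminal is adjacent to a pendant or a wire. Two non-terminals suffice to link consecutive pendants, a first pendant to the ground, or a wire to a pendant. ■

**Lemma 3.2.** (a) *If one option is chosen for each spine and every wire lies in a chosen option, then there is a solution with $K$ vertices whose spine vertices carry these options.*

(b) *Every solution $S$ has $|S|\ge K$, and all but at most $2(|S|-K)$ spines can be declared good so that the following holds. On a good spine, $S$ has exactly one non-terminal at each spine site, and these carry a common option. A wire joining two good spines lies in one of their two options.*

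**Proof.** For (a), take $X$, the spine vertices of the chosen options, and one suitable tooth vertex for each wire.

For (b), each pendant forces a non-terminal at its site, and each wire forces a tooth vertex. So $|S|\ge K$, and at most $|S|-K$ spine sites and wires have more than one such vertex. Declare a spine good if it has none of these sites or wires.

A wire with only one tooth vertex is a dead end in $G[S]$. Hence the vertices of a good spine can reach the ground only along the spine, and by Lemma 3.1 they carry a common option. If the single tooth vertex of a wire is attached to a good spine, it must be adjacent to a vertex of that spine. It then carries the same option, so this option contains the wire. ■

### 3.2. An unconditional bound for dynamic programming

We use the gate decomposition method of Jerrum and Snir [10]; see [11] for its use in approximation.

**Theorem 3.3.** *For fixed $d\ge3$ and all sufficiently small $\varepsilon$, there is a unit ball graph in $\mathbb R^d$ with $2^{O(1/\varepsilon)}$ vertices, and a terminal set that is 4-local for all weights in $\{1,2\}$, such that every $(\min,+)$ circuit approximating the **NWST** on these weights has $2^{\Omega(1/\varepsilon^d)}$ gates.*

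**Proof.** Choose a constant $\kappa$ with $K\le\kappa L^d$ for all $L$, and put
$$L=\left\lfloor\frac1{2304\,\kappa(d+1)\varepsilon}\right\rfloor,\qquad \eta=\varepsilon K\le\frac{L^{d-1}}{2304(d+1)}.$$
Let every subset of the wires of a spine be an option. The graph has $O(L^d16^L)$ vertices, and locality follows from Lemma 3.1.

An *orientation* $\sigma$ assigns each wire to one of its two spines. Let $\sigma(s)$ be the set assigned to spine $s$, and let $S_\sigma$ be the solution given by Lemma 3.2(a) for these options. For $U\subseteq V$, let $C_U$ equal 1 on $U$ and 2 elsewhere.

Unfold the circuit into a formula and keep one child at every $\min$ gate. This gives a *parse tree*, whose leaves sum to an *output form*
$$M(C)=M_0+\sum_vM_vC(v),$$
where $M_0\ge0$ and the $M_v$ are nonnegative integers. The circuit computes the minimum of these forms. So every output form is at least $OPT$ on all weights in $\{1,2\}$, and in particular $M(C_V)\ge K$. The *support* of $M$ is $\{v:M_v>0\}$.

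**Claim.** *Let $M$ be an output form with support $U$ and $M(C_V)\le K+\theta$. Then $|U|\ge K-\theta$. Moreover, options can be chosen for all but $2\theta$ spines so that their spine vertices lie in $U$, and every wire joining two of these spines lies in one of the two options.*

Indeed, $M(C_U)=M(C_V)$, so some solution $S$ has $|S|+|S\setminus U|\le K+\theta$. Since $|S|\ge K$, the first assertion follows. For the second, apply Lemma 3.2(b) and also discard the spines containing a vertex of $S\setminus U$. This proves the claim.

For each $\sigma$, fix a parse tree whose form $M^\sigma$ satisfies $M^\sigma(C_{S_\sigma})\le K+\eta$. Since $M^\sigma(C_V)\ge K$, at most $\eta$ vertices of its support lie outside $S_\sigma$. By the claim, the support has at least $K-\eta$ vertices. Hence it misses at most $2\eta$ vertices of $S_\sigma$, and at most $2\eta$ coefficients exceed 1. So all but $5\eta$ spines are *clean* for $\sigma$: on the non-terminals of their spine sites, $M^\sigma$ has coefficient 1 inside $S_\sigma$ and 0 outside.

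Let $n_s=dL^{d-1}$ be the number of spines. For a node of the parse tree, consider the spines whose first non-terminal in $S_\sigma$ occurs as a leaf below that node. At the root there are at least $n_s-2\eta>n_s/2$ of them. Descend to a child with the most such spines until there are at most $n_s/2$. We reach a node whose set $I_\sigma$ of such spines has size between $n_s/4$ and $n_s/2$. Assign $\sigma$ to the gate of this node. Write $M^\sigma=A^\sigma+B^\sigma$, where $A^\sigma$ is the sum of the leaves below the node.

Suppose that $\sigma$ and $\tau$ are assigned to the same gate. Exchanging the two subtrees shows that $A^\sigma+B^\tau$ and $A^\tau+B^\sigma$ are output forms. Their values at $C_V$ are at least $K$ and sum to at most $2K+2\eta$. So the claim applies to both with $\theta=2\eta$. Call a spine *regular* if it is clean for $\sigma$ and $\tau$ and receives an option in both applications. At most $18\eta$ spines are not regular.

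On a regular spine $s$, let $P_\sigma$ be the set of spine sites whose non-terminal in $S_\sigma$ occurs in $A^\sigma$. Those of the other sites occur in $B^\sigma$. Define $P_\tau$ likewise. The form $A^\sigma+B^\tau$ has a non-terminal at every site of $s$, so $P_\tau\subseteq P_\sigma$. By symmetry, $P_\tau=P_\sigma$. Looking at the first site, we see that the option of $s$ for $A^\sigma+B^\tau$ is $\sigma(s)$ if $s\in I_\sigma$, and $\tau(s)$ otherwise. For $A^\tau+B^\sigma$ the roles are reversed.

Hence a wire joining regular spines $s\in I_\sigma$ and $s'\notin I_\sigma$ lies both in $\sigma(s)\cup\tau(s')$ and in $\tau(s)\cup\sigma(s')$. This forces $\sigma$ and $\tau$ to agree on it.

By Lemma 2.5, the number $z$ of wires leaving $I_\sigma$ is at least $L^d/(8(d+1))$. The two orientations disagree on at most $18\eta\cdot4L\le z/4$ of them. For fixed $\sigma$, Hoeffding's inequality shows that at most a fraction $e^{-z/8}$ of all orientations $\tau$ have this property. Every orientation is assigned to some gate, so there are at least $\exp\big(L^d/(64(d+1))\big)$ gates. ■

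### 3.3. General algorithms

In *Gap-3SAT* with constants $\beta>0$ and $\Delta\ge3$, we are given $m$ clauses of at most three literals, and each variable occurs at most $\Delta$ times. We must distinguish satisfiable formulas from those in which every assignment violates at least $\beta m$ clauses.

**Theorem 3.4.** *Fix $d\ge3$, $\beta$ and $\Delta$. In time $2^{O(m^{1/d})}$, a Gap-3SAT formula can be turned into a unit-weight **NWST** instance on a unit ball graph in $\mathbb R^d$, with a 2-local dominating terminal set, and numbers $K$ and $\varepsilon=\Theta(m^{-1/d})$, such that $OPT=K$ in the satisfiable case and $OPT>(1+\varepsilon)K$ in the other case.*

**Proof.** Let $L=\lceil(6m)^{1/d}\rceil$. We may assume $L\ge2\Delta$.

Place the at most $3m$ literal occurrences at distinct source points of $[L]^d$, with the occurrences of each variable in a single row of direction 1. Greedy packing succeeds, because a row is closed only when it is more than half full. In the same way choose distinct target points, with the occurrences of each clause in a single row of direction 1.

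Extend the map from sources to targets to a permutation and apply Lemma 2.4. For an occurrence $o$, let $s_j(o)$ be the spine of the row it uses in step $j$, and let $p_j(o)$ be its position after that step. Then $s_j(o)$ and $s_{j+1}(o)$ are joined by the wire
$$w_j(o)=\begin{cases}(p_j(o),\,j,\,0),&1\le j<d,\\(p_j(o),\,2d-j-1,\,10),&d\le j\le2d-2.\end{cases}$$
Different pairs $(o,j)$ give different wires. Each spine is used by at most $2L$ pairs $(o,j)$.

The options of a spine $s$ arise from all ways of making the following choices.

- For each variable placed on $s$, choose a truth value, and include $w_1(o)$ for each of its occurrences $o$ whose literal is true.
- For each pair $(o,j)$ with $s_j(o)=s$ and $1<j<2d-1$, include exactly one of $w_{j-1}(o)$ and $w_j(o)$.
- For each clause placed on $s$, select one occurrence, and include $w_{2d-2}(o)$ for each of its other occurrences $o$.

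Wires of $s$ used by no occurrence are included in every option. There are $2^{O(L)}$ options, which gives the running time.

Suppose that the formula is satisfiable. Use a satisfying assignment and select a true occurrence in each clause. For a selected $o$, let $s_j(o)$ include $w_j(o)$ for all $j\le2d-2$. For any other $o$, let $s_j(o)$ include $w_{j-1}(o)$ for all $j\ge2$. Every wire is included, so $OPT=K$ by Lemma 3.2.

Conversely, let $S$ be a solution with $K+x$ vertices. Read truth values from the options of the good spines and set the remaining variables arbitrarily. At most $2x\cdot2L$ clauses have an occurrence that uses a spine which is not good.

Consider any other clause and its selected occurrence $o$. The last spine of $o$ omits $w_{2d-2}(o)$, so $s_{2d-2}(o)$ includes it and omits $w_{2d-3}(o)$. Continuing backwards, $s_1(o)$ includes $w_1(o)$. Thus the literal of $o$ is true and the clause is satisfied.

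If every assignment violates $\beta m$ clauses, it follows that $x\ge\beta m/(4L)$. Take $\varepsilon=\beta m/(5LK)$. ■

**Corollary 3.5.** *Let $d\ge3$ and $\alpha\ge1$. If these instances can be approximated within $1+\varepsilon$ in time $2^{O(1/\varepsilon^\alpha)}n^{O(1)}$, then 3SAT with $m$ clauses can be solved in time $2^{m^{\alpha/d}\operatorname{polylog}m}$. In particular, $\alpha<d$ would give time $2^{O(m^{1-\delta})}$ for some $\delta>0$.*

**Proof.** As in [16], we use the nearly linear PCP theorem [7]. Together with the occurrence reduction of [18], it reduces 3SAT with $m$ clauses in polynomial time to Gap-3SAT with $m\operatorname{polylog}m$ clauses, for some constants $\beta$ and $\Delta$. Now apply Theorem 3.4. ■

## 4. The NWST on unit disk graphs

### 4.1. A faster PTAS

In the plane, a separator can avoid most edges of the solution by running alongside them.

**Lemma 4.1.** *Let $P$ be a connected planar multigraph with $m$ vertices and degrees at most 8. Let $F$ be an acyclic set of its edges, and suppose that $2J\le m\le J^2$. Then one can delete $O(J)$ edges, only $O(m/J)$ of them in $F$, so that every component has at most $2m/3$ vertices.*

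**Proof.** Extend $F$ to a rooted spanning tree and put $\lambda=\lceil J^2/m\rceil\le m/2$. Repeatedly mark a lowest vertex whose remaining subtree has more than $\lambda$ vertices, and set that subtree aside. Then also mark the root and all lowest common ancestors of marked vertices. There are $O(m/\lambda)$ marks.

A *cluster* is a marked vertex or a component of the tree without the marked vertices. Such a component has at most $\lambda$ vertices and at most two marked neighbors. So there are $O(m/\lambda)$ clusters, each left by at most 8 tree edges and at most $8\lambda$ edges in all.

Contract the clusters and weight them by size. By the planar separator theorem [15], there are $O(\sqrt{m/\lambda})=O(m/J)$ clusters whose removal leaves components of weight at most $2m/3$. Delete all edges leaving these clusters. ■

**Theorem 4.2.** *The $c$-local **NWST** on unit disk graphs has a $(1+\varepsilon)$-approximation with running time $2^{O((c/\varepsilon)\log^3(c/\varepsilon))}n^{O(1)}$.*

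**Proof.** We change only the treatment of a cell $Q$ in Theorem 2.3, where now $k=\lceil4c/\varepsilon\rceil$. Order $R\cap Q$ by rows of boxes, and from left to right within a row.

Let $J=\lceil ak\log k\rceil$. Call a subset of $R\cap Q$ *simple* if it is a union of at most $a'J\log k$ intervals of the order. Here $a$ and $a'$ are sufficiently large constants. There are $2^{O(k\log^3k)}$ simple sets.

For simple $Y$, put $f(Y)=g(Y)$ if $|Y|\le2J$. Otherwise let $f(Y)$ be the minimum of $f(Y_1)+f(Y_2)$ over all partitions of $Y$ into two nonempty simple sets. We use $f(R\cap Q)$ in place of $g(R\cap Q)$. It is the cost of a partition, and it is computed within the stated time.

For the analysis, let $F$ be the forest induced by $T$ in $Q$. Join consecutive representatives of each row by a segment. Bend these arcs slightly so that they remain internally disjoint, avoid other vertices, and cross each edge of $F$ at most twice. An edge of $F$ meets $O(1)$ arcs, since it meets $O(1)$ rows and representatives lie in distinct boxes. Turning crossings into vertices gives a planar multigraph $P$ with degrees at most 8 and with $O(|V(F)|)=O(k^2)$ vertices. The subdivided $F$ is acyclic in $P$.

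Apply Lemma 4.1 recursively to every component with more than $2J$ vertices. There are $O(\log k)$ levels, and each cuts $O(|V(F)|/J)$ edges of $F$. For large $a$, at most $|V(F)|/k$ edges of $F$ are cut altogether.

Consider any union of components of $P$, or of components produced by one application of the lemma. Only $O(J\log k)$ edges of $P$ leave it. Whenever exactly one of two consecutive representatives belongs to it, either their arc contains such an edge or a new row begins. So its representatives form a simple set.

The recursion for $f$ can therefore follow this decomposition, splitting off one component at a time. The partition induced by the cut forest refines the resulting sets, so $f(R\cap Q)$ is at most its cost. For the best shift, at most $2\,OPT/k+OPT/k$ edges of $T$ are cut over all cells. Lemmas 2.1 and 2.2 give the ratio $1+3c/k\le1+\varepsilon$. ■

### 4.2. The lower bound

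In *Grid Tiling with $\le$* we are given nonempty sets $\Gamma_{ij}\subseteq\{0,\dots,N-1\}^2$ for $i,j\in[t]$. We must choose $(x_{ij},y_{ij})\in\Gamma_{ij}$ with $x_{i+1,j}\le x_{ij}$ and $y_{i,j+1}\le y_{ij}$. This problem is W[1]-hard with parameter $t$ [6, Section 14.4]. We may assume $t\ge2$ and $N=2^b$ with $b\ge1$. Below, $o(x)$ means $x/\phi(x)$ for a computable, nondecreasing, unbounded function $\phi$.

**Theorem 4.3.** *Unless FPT = W[1], the **NWST** on unit disk graphs with unit weights and 5-local terminals has neither*

1. *a $(1+\varepsilon)$-approximation with running time $2^{o(1/\varepsilon)}n^{O(1)}$, nor*
2. *an exact algorithm with running time $2^{o(k^2)}n^{O(1)}$ on instances inside a $k\times k$ square.*

**Proof.** *Layout.* We first build an induced subtree $H$ of the lattice $\mathbb Z^2$, whose points we call sites. Choose a multiple $D=O(\sqrt b)$ of 20 and a simple path $\Pi$ in $20\mathbb Z^2$ as follows. It runs from $(0,20)$ to $(0,D-20)$ inside $[0,D-20]\times[20,D-20]$, begins and ends with an upward edge, and has at least $b$ edges. A serpentine path will do.

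Place a *core* at $(iD,jD)$ for $i,j\in[t]$. Join horizontally consecutive cores by straight paths. Do the same for vertically consecutive cores with $i=1$.

For every other vertically consecutive pair, take the lower core as the origin. The integer points at $\ell_\infty$-distance 3 from $\Pi$ form an induced cycle. Join the two cores by straight paths to its points $(0,17)$ and $(0,D-17)$, respectively, and delete $(1,17)$ and $(-1,D-17)$. This leaves a *lower arm* starting at the lower core and an *upper arm* starting at the upper core, on opposite sides of $\Pi$.

On $b$ edges of $\Pi$ we build *junctions*, numbered $0,\dots,b-1$. Use coordinates in which the edge lies on the $x$-axis with midpoint 0, so that the arms follow $y=\pm3$ for $|x|\le7$. Replace $(-1,-3)$ by the detour
$$(-2,-2),\ (-2,-1),\ (-1,-1),\ (0,-1),\ (0,-2),$$
and replace $(4,3)$ by $(3,2),(4,2),(5,2)$. The *corners* of the junction are $q=(0,-1)$ and $q+(3,3)$. The square they span contains no other site.

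Call cores and corners *special*. They are pairwise nonadjacent and have degree at least 2 in $H$.

*Vertices.* Put $\delta=10^{-4}/N^2$. We use the adjacency radius $\rho=1+\delta/2$ and rescale at the end. A site $p$ receives non-terminals $p+\delta z$ for the following integer vectors $z$.

- At a core, $z\in\Gamma_{ij}$.
- On a straight path between cores with direction $e\in\{e_1,e_2\}$, $z=ae$ for $0\le a<N$.
- On an arm, let $u$ and $u'$ be the incoming and outgoing directions, going away from the core, with $u'=u$ at the last site. Let $W=\{0,\dots,N-1\}$ on a lower arm and $W=\{1-N,\dots,0\}$ on an upper arm. For $a\in W$, take $z=au$ if $u=u'$, and $z=a(u+u')$ otherwise.
- At a corner of junction $\ell$, add the *pulled* vertices $z=au+(a-2^\ell)u'$, where $a$ and $a-2^\ell$ are in $W$.

Vertices $z,z'$ at consecutive sites $p,p+u$ have squared distance $1+2\delta\langle z'-z,u\rangle+\delta^2|z'-z|^2$. The last term is less than $\delta$. So they are adjacent exactly when
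$$\langle z',u\rangle\le\langle z,u\rangle.\tag{$*$}$$

At each junction, add the five points $q+\theta(1,1)$ for $\theta\in\{\mu,1,\frac32,2,3-\mu\}$, where $\mu>0$ is rational with $\rho^2<2\mu^2\le\rho^2+\delta$. They induce a path, and only the middle one is a terminal. The nearer end of this path is displaced from a corner by $\mu(u-u')$. Its squared distance to a vertex $z$ of that corner is
$$2\mu^2-2\mu\delta\langle z,u-u'\rangle+\delta^2|z|^2,$$
which is at most $\rho^2$ exactly when $z$ is pulled. All other sites are at distance at least $1.7$ from the path.

At each non-special site $p$, add a pendant terminal $p+hv$. Here $v=u-u'$ at a turn, and $v$ is a unit normal to the path otherwise. The number $h$ is $1/10$ or $1/20$ according to the parity of the coordinate sum of $p$. No pendant is displaced towards a neighboring site. So it is at distance at least $\sqrt{1+1/400}$ from neighboring sites and their pendants, and at least $0.8\sqrt2$ from all other sites and pendants. It is therefore adjacent only to the non-terminals of its own site.

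The non-terminals of a site form a clique, consecutive sites are joined by some edge, and every corner has a pulled vertex. Thus pendants on two sides of a special site are linked through at most four non-terminals, and a junction terminal reaches a pendant through at most five. Hence $X$ is 5-local.

*Correctness.* Let $K$ be $|X|$, plus the number of sites, plus twice the number of junctions. We claim that $OPT\le K$ exactly when the tiling is solvable.

Given a tiling, use its pairs at the cores. Along each straight path use the relevant coordinate of its left or lower core. Consider two arms whose lower and upper cores have second coordinates $y\ge y'$. Start the lower arm with $a=y$, and pull it at the junctions given by the binary digits 1 of $y$. Start the upper arm with $a=-y'$, and pull it at the other junctions. Their final values are $0$ and $-y'-(N-1-y)\ge1-N$, so all these vertices exist. Connecting each junction terminal to its pulled corner gives a solution with $K$ vertices.

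Conversely, let $S$ be a solution with $|S|\le K$. It has a non-terminal at every non-special site, and at least two on every junction path. Suppose that $j$ special sites are empty and $f$ junction paths lie entirely in $S$. Removing the empty sites splits $H$ into at least $j+1$ subtrees, each with a pendant. Only complete junction paths can join them, so $f\ge j$. Since $|S|\ge K-j+2f$, we get $f=j=0$, and each site has exactly one non-terminal.

Connectivity now forces $(*)$ along every edge of $H$, and a pulled corner at every junction. The straight paths give their tiling inequalities directly. For a pair of arms, the numbers $2^\ell$ of the pulled corners sum to at most $y$ on the lower arm and at most $N-1-y'$ on the upper arm. Together they sum to at least $N-1$. Hence $y'\le y$, and the claim is proved.

*Running time.* The instance is built in time polynomial in $t$ and $N$. It has $K=O(t^2b)$ and lies in a square of side $k=O(t\sqrt b)$. Taking $\varepsilon=1/(K+1)$ in case (1), either algorithm decides the tiling in time $2^{x/\phi(x)}(tN)^{O(1)}$ for some $x=O(t^2b)$. If $\phi(x)\ge t^2$, this is polynomial. Otherwise $x$ is bounded by a computable function of $t$. So the tiling problem would be fixed-parameter tractable. ■

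## 5. Conclusion and discussion

We studied how far the scheme of [20] for the $c$-local **NWST** can be accelerated, for fixed $c\ge5$. In the plane, the logarithm of its dependence on $\varepsilon$ can be reduced from about $1/\varepsilon^2$ to about $1/\varepsilon$. Unless FPT = W[1], this is nearly optimal, and the gain cannot come from solving general instances of cell size exactly.

In dimension $d\ge3$, plain partition and shifting is optimal among $(\min,+)$ circuits, up to the constant in the exponent. For general algorithms our bound is conditional: the exponent $d$ is optimal provided that 3SAT has no $2^{O(m^{1-\delta})}$ algorithm for any $\delta>0$.

We have not determined whether the factor $\log^3(1/\varepsilon)$ in the plane is necessary, nor the optimal dependence on $c$ when $c$ grows.
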